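# A SHARP BOUND ON THE EFFICIENCY OF A FIXED KERNEL SHAPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed kernel shape, used with its best bandwidth, is compared with the kernel that minimizes mean integrated squared error (MISE). No tail form is assumed for the characteristic function. Suppose the minimum MISE is $n^{-\theta+o(1)}$ with $0<\theta<1$, and the kernel's Fourier transform decreases from one on $(0,\infty)$. Then the lower limit of the efficiency is at most its value for an algebraic tail with the same $\theta$. This bound is attained, and no data-based bandwidth improves on it. Other kernels satisfy the bound after a rearrangement. When the minimum MISE is not slowly varying, we also find all pairs of a square integrable density and kernel for which the efficiency tends to one. An example with infinitely many jumps shows that, contrary to one assertion of Cline (1990), full efficiency does not force a single singular point.

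*Key words and phrases:* Kernel density estimation, optimal kernel, asymptotic efficiency, Hardy's inequality, regular variation.

## 1. Introduction and theorem statements

Let $X_1,\dots,X_n$ be independent with density $f\in L^2(\mathbb R)$ and characteristic function $\phi$, and put $\phi_0=|\phi|^2$. By a *kernel* we mean any nonzero real $\kappa\in L^2(\mathbb R)$; its Fourier transform is written $\psi$. The estimators generated by $\kappa$ are

$$\hat f_{n,a}(y)=\frac an\sum_{i=1}^n\kappa(a(y-X_i)),\qquad a>0 .$$

Write $\mathrm{ISE}(a)=\int(\hat f_{n,a}-f)^2$ and $M_{n,\kappa}=\inf_aE\,\mathrm{ISE}(a)$. Watson and Leadbetter (1963) showed that the least MISE over all kernels is

$$J_n=\frac1\pi\int_0^\infty\frac{\phi_0(1-\phi_0)}{1+(n-1)\phi_0}\,dt .$$

We call $J_n/M_{n,\kappa}$ the *efficiency* of $\kappa$, and say that $\kappa$ is *fully efficient* if it tends to one.

The efficiency has been computed under various assumptions on $\phi$. Watson and Leadbetter found that $\psi(t)=(1+|t|^\rho)^{-1}$ is fully efficient when $\phi_0(t)\sim ct^{-\rho}$. Davis (1977) studied the sinc kernel for algebraic and exponential tails; see also Hall and Marron (1988) and Glad *et al.* (2026). Chacón *et al.* (2007) characterized the case of a parametric rate.

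The closest work is that of Cline (1990), who took $\phi$ to behave like a regularly varying function of exponent $-\rho/2$ times an absolutely convergent Fourier series. He proved that the oscillation multiplies the efficiency by a factor $\lambda\le1$. Within that class, therefore, a purely algebraic tail is the most favorable one for a fixed shape.

This leaves open whether a less regular density, tailored to a given kernel, could be more favorable still. It also leaves open which densities admit a fully efficient shape at all. We know of no earlier treatment of these questions without a tail assumption. For the first, we assume only a crude rate.

DEFINITION 1. A number $\theta\in(0,1)$ is a *rate exponent* of $f$ if

$$\liminf_{n\to\infty}\frac{\log(1/J_n)}{\log n}\le\theta\le\limsup_{n\to\infty}\frac{\log(1/J_n)}{\log n}.$$

DEFINITION 2. A kernel is *monotone* if $\psi$ is real and nonincreasing on $(0,\infty)$ with $\psi(0+)=1$. For any kernel, define $b_\kappa$ by letting $1-b_\kappa$ be the nonincreasing rearrangement on $(0,\infty)$ of $(1-|1-\psi|^2)_+$. Thus $b_\kappa=(1-\psi)^2$ a.e. for a monotone kernel. For $\rho>1$ and $\theta=1-1/\rho$, put

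$$v=\int_0^\infty|\psi|^2dt,\qquad B=\int_0^\infty t^{-\rho}b_\kappa(t)\,dt,$$

$$\Lambda_\rho(\kappa)=\frac{\pi\theta(1-\theta)}{\sin(\pi\theta)\,v^{\theta}\,[(\rho-1)B]^{1-\theta}},\tag{1.1}$$

with $\Lambda_\rho(\kappa)=0$ if $B=\infty$.

The normal, Laplace, Cauchy, trapezoidal flat-top and sinc kernels are monotone, as are those of Watson and Leadbetter.

THEOREM 1.1. *Let $\rho>1$ and $\theta=1-1/\rho$.*

(i) *For every kernel $\kappa$ and every density $f\in L^2$ having $\theta$ as a rate exponent,*

$$\liminf_{n\to\infty}J_n/M_{n,\kappa}\le\Lambda_\rho(\kappa).\tag{1.2}$$

(ii) *If $\kappa$ is monotone, equality holds for the gamma $(\rho/2)$ density, which has rate exponent $\theta$.*

(iii) *If $\kappa$ is monotone, both statements remain true with $E[\inf_a\mathrm{ISE}(a)]$ in place of $M_{n,\kappa}$. In particular, the bound applies to every data-based bandwidth.*

For the second question, let $S=\{t>0:\phi(t)\ne0\}$, with Lebesgue measure $|S|$. When $|S|=\infty$, define

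$$G(a)=\int_a^\infty\phi_0(t)\,dt,\qquad\sigma_a(t)=\frac{a\phi_0(at)}{G(a)} .$$

Then $\sigma_a$ restricts to a probability density on $(1,\infty)$. We say that $J_n$ is *slowly varying* if $J_{2n}/J_n\to1$. This cannot happen if $J_n=O(n^{-\varepsilon})$ for some $\varepsilon>0$.

THEOREM 1.2. *Suppose $f\in L^2$ and $J_n$ is not slowly varying. A kernel is fully efficient if and only if, for some $c>0$, one of the following holds, the formula for $\psi$ being required for almost all $t>0$.*

(i) *$|S|<\infty$ and $\psi(ct)=1_S(t)$.*

(ii) *$|S|=\infty$ and, for some $\rho>1$, $\psi(ct)=(1+t^\rho)^{-1}$ and*

$$\lim_{a\to\infty}\int_1^\infty|\sigma_a(t)-(\rho-1)t^{-\rho}|\,dt=0.\tag{1.3}$$

(iii) *$|S|=\infty$, $\psi(ct)=1_{(0,1)}(t)$, and $\sigma_a\to\infty$ in measure on $(0,1)$ as $a\to\infty$.*

So the classical shapes are the only ones. For an integrable kernel only case (ii) can occur, and regular variation in the mean sense (1.3) is a consequence of full efficiency. In the excluded case, all ordinary kernels behave alike.

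PROPOSITION 1.1. *Suppose $J_n$ is slowly varying. Let $\kappa$ be an integrable kernel with $\int\kappa=1$ and $\int|y|^\varepsilon|\kappa(y)|\,dy<\infty$ for some $\varepsilon\in(0,1]$. Then $\kappa$ is fully efficient if and only if $G(nJ_n)\sim\pi J_n$.*

For a nonincreasing density, the criterion of Theorem 1.2 can be read from $f$ itself.

COROLLARY 1.1. *Suppose $f\in L^2$ vanishes on $(-\infty,0)$, is nonincreasing on $(0,\infty)$, and $J_n$ is not slowly varying. If $f$ is bounded, a fully efficient kernel exists if and only if $f$ is continuous on $(0,\infty)$. If $f$ is unbounded, one exists if and only if $f$ varies regularly at $0$ with an exponent $-\eta\in(-1/2,0]$. The kernel is that of Theorem* 1.2(ii) *with $\rho=2-2\eta$, where $\eta=0$ in the bounded case.*

The proofs adapt several classical ideas.

- Theorem 1.1 averages the risks over the sample size and applies an inequality of Hardy's type with exponent below one (Hardy *et al.* (1952), Chapter IX). Jensen's inequality enters with the same exponent $1/\rho$ as in Cline's proof that $\lambda\le1$.
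- Comparing a lower limit with its value at a pure power is a familiar theme in function theory; see Drasin and Shea (1976).
- Theorem 1.2 uses convergence of types, and (1.3) is a total variation form of the Pareto limit in Balkema and de Haan (1974).

Section 2 contains examples, Section 3 the lemmas, and Section 4 the proofs of the statements above.

## 2. Comments and examples

### 2.1 *Values of the bound*

For the sinc kernel, $\Lambda_\rho=\pi\theta(1-\theta)/\sin\pi\theta$. For the normal kernel, $v=\sqrt\pi/2$ and

$$B=\tfrac12\bigl(1-2^{(3-\rho)/2}\bigr)\,\Gamma\bigl((1-\rho)/2\bigr),\qquad1<\rho<5,$$

with the value $\frac12\log2$ at $\rho=3$. For $\rho\ge5$, $B=\infty$. The largest possible lower limits of the efficiency are thus as follows.

| $J_n$ | normal | sinc |
|---|---|---|
| $n^{-1/2+o(1)}$ | .974 | .785 |
| $n^{-2/3+o(1)}$ | .987 | .806 |
| $n^{-3/4+o(1)}$ | .904 | .833 |

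For kernels that are not monotone, such as Epanechnikov's, we do not claim that (1.2) is attained. Theorem 1.2 does show that no compactly supported kernel is fully efficient unless $J_n$ is slowly varying, because its transform is entire.

### 2.2 *Two restrictions that are needed*

The lower limit in (1.2) cannot be replaced by an upper limit. Take

$$\phi(t)=\sum_{k\ge1}c_k(1-|t|/k!)_+,$$

with $c_k$ proportional to $(k!)^{-\rho/2}$ and summing to one. Then $\phi_0(t)=t^{-\rho+o(1)}$, so $J_n=n^{-\theta+o(1)}$. For $a=k!$ and $n=\lfloor c_k^{-2}k^{(\rho-1)/2}\rfloor$, we have $n\phi_0(at)\to\infty$ on $(0,1)$ and $nG(a)/a=O(k^{(1-\rho)/2})$. Along these sample sizes, both $J_n$ and the MISE of the sinc kernel are asymptotic to $a/(\pi n)$.

Nor can the hypothesis of Theorem 1.2 be dropped. By Pólya's criterion,

$$\phi(t)=(1+|t|/e)^{-1/2}/\log(e+|t|)$$

is a characteristic function. Here $G(a)=e/\log(e+a)$ and $\pi J_n\sim e/\log n$, so every kernel in Proposition 1.1 is fully efficient.

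### 2.3 *The number of singular points*

Proposition 1.1 of Cline (1990) ends by asserting that $\lambda=1$ only when the Fourier series has a single term. This needs a correction. Let

$$\chi(t)=\frac{1+2e^{it}}{2+e^{it}}=\sum_{k\ge0}g_ke^{ikt},\qquad g_0=\tfrac12,\quad g_k=\tfrac34\left(-\tfrac12\right)^{k-1}\ (k\ge1),$$

and put

$$f(y)=\tfrac12e^{-y/2}\sum_{0\le k\le y}g_ke^{k/2},\qquad y\ge0 .$$

The terms with $k\ge1$ begin with a positive one, alternate in sign and decrease in size, so $f\ge0$. Its transform is $\chi(t)/(1-2it)$. Hence $f$ is a density in Cline's class with $\rho=2$, and it jumps at every nonnegative integer.

But $|\chi|=1$, so $\phi_0(t)=(1+4t^2)^{-1}$ and the Laplace kernel is fully efficient. This use of a Blaschke factor is standard in phase retrieval (Akutowicz (1956)).

Cline's argument does prove that $\lambda=1$ if and only if $|\chi|$ is constant. His further conclusion is correct when the singular set is bounded. In that case $\chi$ is entire of exponential type and $\chi(z)\overline{\chi(\bar z)}$ is constant, so $\chi$ has no zeros and is a single exponential.

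### 2.4 *Several dimensions*

Theorem 1.1(i) also holds on $\mathbb R^d$, with the infimum taken over all nonsingular bandwidth matrices $H$. Set $v=\int_{\mathbb R^d}|\psi|^2$ and $a=1/|\det H|$, and take rearrangements from $\mathbb R^d$ onto $(0,\infty)$. Lemma 3.1 and inequality (4.1) then hold with $(2\pi)^d$ for $\pi$, and the rest of the proof uses only the rearranged functions.

## 3. Preliminary results

From here on, integrals without limits and the norm $\|\cdot\|$ refer to $(0,\infty)$ and $L^2(0,\infty)$. It is convenient to replace $n$ by a real variable $x$. Put $I=\int\phi_0$ and

$$p_x=\frac{x\phi_0}{1+x\phi_0},\qquad j(x)=\frac1x\int p_x,\qquad P(x)=\|p_x\|^2=-x^2j'(x),$$

$$\beta(a)=\int|1-\psi(t/a)|^2\phi_0(t)\,dt,\qquad r(x,a)=\frac{va}x+\beta(a),\qquad m(x)=\inf_ar(x,a).$$

The functions $xj(x)$ and $P(x)$ are continuous and increase to $|S|$. Completing the square gives

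$$x[r(x,a)-j(x)]=\int|\psi(t/a)-p_x(t)|^2(1+x\phi_0(t))\,dt.\tag{3.1}$$

In particular, $m\ge j$.

LEMMA 3.1. *If $|S|=\infty$, then $\pi J_{\lfloor x\rfloor}\sim j(x)$ and $\pi M_{\lfloor x\rfloor,\kappa}\sim m(x)$ as $x\to\infty$. If $|S|<\infty$, then $\pi nJ_n\to\int_S(1-\phi_0)\in(0,\infty)$.*

PROOF. Direct subtraction and Parseval's relation give

$$0\le j(n)-\pi J_n=\int\frac{n\phi_0^3}{(1+n\phi_0)(1+(n-1)\phi_0)}\le\frac In,$$

$$0\le r(n,a)-\pi E\,\mathrm{ISE}(a)=\frac1n\int|\psi(t/a)|^2\phi_0(t)\,dt\le\frac2n(I+\beta(a)).$$

When $|S|=\infty$ we have $nm(n)\ge nj(n)\to\infty$, which proves the first assertion along the integers. It extends to real $x$ because $j$ and $m$ are nonincreasing while $xj(x)$ and $xm(x)$ are nondecreasing. The second assertion follows by dominated convergence. □

Thus $|S|=\infty$ whenever $f$ has a rate exponent or $J_n$ is slowly varying. The next lemma supplies the constant in Theorem 1.1.

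LEMMA 3.2. *Let $\rho>1$, $\theta=1-1/\rho$ and $v>0$. Let $b:(0,\infty)\to[0,1]$ be nondecreasing, zero near $0$, and not identically zero. Define $\Lambda$ by* (1.1) *with $B=\int t^{-\rho}b(t)\,dt$. For measurable $w\ge0$ put*

$$j_w(x)=\int\frac{w}{1+xw},\qquad m_w(x)=\inf_a\Big\{\frac{va}x+\int b(t/a)w(t)\,dt\Big\}.$$

*Then*

$$\int j_w(x)x^{\theta-1}dx\le\Lambda\int m_w(x)x^{\theta-1}dx .$$

PROOF. Let $\mu$ be the Stieltjes measure of $b$, and put $W(s)=\int y\,w(sy)\,\mu(dy)$. By Fubini's theorem, $\int b(t/a)w(t)\,dt=\int_a^\infty W(s)\,ds$. Therefore

$$m_w(x)\ge\int\min\{v/x,W(s)\}\,ds.$$

Integrating in $x$,

$$\int m_w(x)x^{\theta-1}dx\ge\frac{v^\theta}{\theta(1-\theta)}\int W^{1/\rho}.\tag{3.2}$$

Let $A=\int y^{1-\rho}\mu(dy)=(\rho-1)B$, and let $\nu$ be the probability measure $A^{-1}y^{1-\rho}\mu(dy)$. Then $W(s)=A\int y^\rho w(sy)\,\nu(dy)$, and Jensen's inequality gives

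$$W(s)^{1/\rho}\ge A^{1/\rho}\int y\,w(sy)^{1/\rho}\,\nu(dy).$$

Integration in $s$ yields $\int W^{1/\rho}\ge A^{1/\rho}\int w^{1/\rho}$. On the other hand, the beta integral gives

$$\int j_w(x)x^{\theta-1}dx=\frac{\pi}{\sin\pi\theta}\int w^{1/\rho}.$$

Combining these two facts with (3.2) proves the lemma. □

We use two standard facts about a function $U$ varying regularly at infinity with exponent $\alpha$ (Bingham *et al.* (1987), Section 1.5).

- *Potter's bound:* for each $\varepsilon>0$, $U(at)/U(a)\le2\max(t^{\alpha+\varepsilon},t^{\alpha-\varepsilon})$ whenever $a$ and $at$ are large enough.
- *Karamata's theorem:* if $U$ is locally integrable and $\alpha>-1$, then $\int_0^aU\sim aU(a)/(\alpha+1)$.

Both have analogues at zero.

LEMMA 3.3. *If* (1.3) *holds, then $\sigma_a(t)\to(\rho-1)t^{-\rho}$ in $L^1(\delta,\infty)$ for every $\delta>0$. Moreover, there is a constant $C$ such that $\int_0^\delta t^{2\rho}\sigma_a(t)\,dt\le C\delta^\rho$ for all $\delta\le1$ and all large $a$.*

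PROOF. Integrating $\sigma_a$ over $(c,\infty)$, $c\ge1$, shows that $G$ varies regularly with exponent $1-\rho$. The first claim now follows from

$$\sigma_a(t)=\frac{G(\delta a)}{\delta G(a)}\,\sigma_{\delta a}(t/\delta).$$

Potter's bound and the boundedness of $G$ give $G(ay)/G(a)\le C'y^{-\rho}$ for all $y\le1$ and large $a$. Hence

$$\int_0^\delta t^{2\rho}\sigma_a(t)\,dt\le2\rho\int_0^\delta y^{2\rho-1}\frac{G(ay)}{G(a)}\,dy\le2C'\delta^\rho.\qquad\square$$

The last lemma is of the kind proved by Stone (1984) and Marron and Härdle (1986). We give a proof because our densities need not be bounded or smooth.

LEMMA 3.4. *If $\kappa$ is monotone and $|S|=\infty$, then $E[\inf_a\mathrm{ISE}(a)]\sim M_{n,\kappa}$.*

PROOF. Let $\Delta$ be the empirical characteristic function minus $\phi$. Write $\psi_a=\psi(\cdot/a)$, $m=m(n)$ and

$$N(a)=\|\psi_a\Delta\|^2,\qquad Q(a)=\pi\,\mathrm{ISE}(a)=\|\psi_a\Delta-(1-\psi_a)\phi\|^2 .$$

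The function $N$ is nondecreasing, and $\beta$ decreases continuously from $I$ to $0$. Thus $m\to0$, while $nm\to\infty$.

We first show that, for nonrandom $a=a_n$ with $r(n,a)=O(m)$,

$$N(a)=va/n+o_P(m),\qquad Q(a)=r(n,a)+o_P(m).\tag{3.3}$$

We have $N(a)=n^{-2}\sum_{i,l}H(X_i,X_l)$, where

$$H(y,z)=\mathrm{Re}\int\psi_a^2\,(e^{ity}-\phi)\overline{(e^{itz}-\phi)}\,dt .$$

On the diagonal, $|H(y,y)-va|\le3(vaI)^{1/2}$. The terms with $i<l$ are centered and uncorrelated. Their variance is at most $E\,k(X_1-X_2)^2$, where $k(y)=\int\psi_a^2\cos(ty)\,dt$. This is $O(a)$ by Parseval's relation, since $f\in L^2$ makes the density of $X_1-X_2$ bounded. Hence $N(a)=va/n+O_P(\sqrt a/n)$.

The cross term in $Q(a)$ is $-2$ times the centered sample mean of

$$u(y)=\mathrm{Re}\int\psi_a(1-\psi_a)\bar\phi\,e^{ity}dt .$$

Here $\sup|u|\le(va\beta(a))^{1/2}$ and $\int_{\mathbb R}u^2\le2\pi\beta(a)$. By the Cauchy–Schwarz inequality, the cross term has variance $O(\beta(a)\sqrt a/n)$. Since $\beta(a)=O(m)$ and $\sqrt a/n=O(\sqrt{m/n})=o(m)$, (3.3) follows.

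Now choose $a_-$ and $a_+$ with $\beta(a_-)=16m=va_+/n$. Any $a$ with $r(n,a)\le2m$ lies between them, so $va_-/n\le2m$ and $\beta(a_+)\le2m$. By monotonicity, the triangle inequality and (3.3),

$$\inf_{a\notin[a_-,a_+]}Q(a)^{1/2}\ge(4-\sqrt2-o_P(1))\,m^{1/2}.$$

Fix an integer $K$. Divide $[a_-,a_+]$ at points $s_0<\dots<s_K$ so that $va/n-\beta(a)$ increases by at most $32m/K$ on each piece. For $a\in[s_i,s_{i+1}]$, the function $(\psi_a-\psi_{s_i})^2$ is bounded both by $\psi_{s_{i+1}}^2-\psi_{s_i}^2$ and by $(1-\psi_{s_i})^2-(1-\psi_{s_{i+1}})^2$. Consequently

$$|Q(a)^{1/2}-Q(s_i)^{1/2}|\le[N(s_{i+1})-N(s_i)]^{1/2}+[\beta(s_i)-\beta(s_{i+1})]^{1/2}.$$

By (3.3), the right side is at most $(2\sqrt{32/K}+o_P(1))m^{1/2}$, and $Q(s_i)\ge(1-o_P(1))m$. As $K$ is arbitrary, $\inf_aQ(a)\ge(1-o_P(1))m$. Fatou's lemma and Lemma 3.1 give the required lower bound. The upper bound $E[\inf_a\mathrm{ISE}(a)]\le M_{n,\kappa}$ is immediate. □

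## 4. Principal results

PROOF OF THEOREM 1.1. (i) Let $u$ be the nonincreasing rearrangement of $\phi_0$ on $(0,\infty)$, so that $j=j_u$. The Hardy–Littlewood inequality states that the integral of a product of two nonnegative functions does not decrease when both are replaced by their nonincreasing rearrangements. It gives

$$\beta(a)\ge I-\int(1-|1-\psi(t/a)|^2)_+\,\phi_0(t)\,dt\ge\int b_\kappa(t/a)u(t)\,dt.\tag{4.1}$$

Note that $b_\kappa(t)\to1$ as $t\to\infty$, since $1-|1-\psi|^2\le2|\psi|$ and $\psi\in L^2$.

Suppose (1.2) is false. By Lemma 3.1, there are $C$ and $x_0$ such that $C\Lambda_\rho(\kappa)<1$ and $m(x)\le Cj(x)$ for $x\ge x_0$. Put $b=b_\kappa1_{[1/L,\infty)}$. By monotone convergence we can fix $L$ so large that the constant $\Lambda$ of Lemma 3.2 satisfies $C\Lambda<1$.

We apply that lemma to a truncation of $u$. From the definition of $j$,

$$|\{u\ge1/x\}|\le2xj(x),\qquad\int_{\{u\le1/x\}}u\le2j(x).\tag{4.2}$$

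Given $x_0\le X<Y$, let $w=u\,1\{1/Y\le u\le1/X\}$. By (4.2),

$$j(x)\le j_w(x)+\frac{2Xj(X)}x+2j(Y).\tag{4.3}$$

We also have

$$m_w(x)\le\min\Big\{2j(X),\ m(x),\ \frac{2vLYj(Y)}x\Big\}.\tag{4.4}$$

The first bound comes from letting $a\to0$, and the second from (4.1). For the third take $a=2LYj(Y)$, and note that $w$ vanishes beyond $2Yj(Y)$.

Integrate (4.3) against $x^{\theta-1}$ over $[X,Y]$ and apply Lemma 3.2. Then use the three bounds of (4.4) on $(0,X)$, $[X,Y]$ and $(Y,\infty)$ respectively. The result is

$$\int_X^Yj(x)x^{\theta-1}dx\le\Lambda\int_X^Ym(x)x^{\theta-1}dx+D_0\,[X^\theta j(X)+Y^\theta j(Y)],$$

with $D_0$ independent of $X$ and $Y$. Since $m\le Cj$ and $C\Lambda<1$, the function $g(s)=e^{\theta s}j(e^s)$ satisfies, for a constant $D$,

$$\int_s^{s'}g\le D\,[g(s)+g(s')],\qquad\log x_0\le s<s'.\tag{4.5}$$

Suppose first that $R(s)=\int_{\log x_0}^sg$ tends to infinity. Then (4.5) gives $R\le2Dg=2DR'$ for large $s$. So $R$, and hence $g$, is eventually at least a positive multiple of $e^{s/(2D)}$. The upper limit in Definition 1 is then at most $\theta-1/(2D)$.

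Otherwise $R(s)=\int_s^\infty g$ is finite. Letting $s'\to\infty$ along a sequence on which $g\to0$, we get $R\le Dg=-DR'$, so $R(s)=O(e^{-s/D})$. As $j$ is nonincreasing, $g(s)\le e^\theta R(s-1)$. The lower limit in Definition 1 is then at least $\theta+1/D$.

Either case contradicts the assumption that $\theta$ is a rate exponent.

(ii) Here $\phi_0(t)=(1+t^2)^{-\rho/2}\le t^{-\rho}$. Dominated convergence gives

$$x^\theta j(x)\to\int(1+t^\rho)^{-1}dt=\frac{\pi(1-\theta)}{\sin\pi\theta},$$

so $\theta$ is the rate exponent. If $B=\infty$, equality follows from (i). If $B<\infty$,

$$m(x)\le\inf_a\{va/x+Ba^{1-\rho}\}=\theta^{-1}v^\theta[(\rho-1)B]^{1-\theta}x^{-\theta}.$$

Hence $\liminf j/m\ge\Lambda_\rho(\kappa)$, and (i) gives equality.

(iii) Apply Lemma 3.4. □

PROOF OF THEOREM 1.2. Suppose first that $|S|<\infty$. The functions $\psi^0_n=n\phi_0/(1+(n-1)\phi_0)$ converge to $1_S$ in $L^2$, and

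$$\pi n[E\,\mathrm{ISE}(a)-J_n]=\int|\psi(t/a)-\psi^0_n(t)|^2(1+(n-1)\phi_0(t))\,dt .$$

Full efficiency therefore gives $a_n$ with $\psi(\cdot/a_n)\to1_S$ in $L^2$. Taking norms shows that $a_n\to|S|/v$, and (i) follows. Conversely, if $\psi(\cdot/a)=1_S$, then $\pi nE\,\mathrm{ISE}(a)=\int_S(1-\phi_0)$, and Lemma 3.1 gives full efficiency.

From now on $|S|=\infty$, so full efficiency means $m(x)\sim j(x)$. Rescaling the kernel does not change $m$.

*Sufficiency of* (ii). Take $c=1$, and define $a=a_x\to\infty$ by $a/G(a)=(\rho-1)x$. Then $x\phi_0(at)=\sigma_a(t)/(\rho-1)$. Since $(1-\psi)^2\le\min(1,t^{2\rho})$, Lemma 3.3 gives

$$\frac xa\,r(x,a)\to\int[\psi^2+(1-\psi)^2t^{-\rho}]\,dt=\int\psi .$$

Also $p_x(at)\to\psi(t)$ locally in measure, so $\liminf xj(x)/a\ge\int\psi$ by Fatou's lemma. Hence $m\sim j$.

*Sufficiency of* (iii). Take $c=1$, fix $L>0$, and define $a$ by $a/G(a)=Lx$. Then $xr(x,a)/a=1+1/L$. Moreover $x\phi_0(at)=\sigma_a(t)/L\to\infty$ in measure on $(0,1)$, so $\liminf xj(x)/a\ge1$. Let $L\to\infty$.

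*Necessity.* Choose $a_x$ with $r(x,a_x)\sim j(x)$, and put

$$q_x(t)=p_x(a_xt),\qquad w_x(t)=x\phi_0(a_xt),\qquad Z(x)=\frac{xj(x)}{P(x)} .$$

Call a sequence $x_k\to\infty$ *balanced* if $Z(x_k)$ is bounded. Since $-xj'(x)/j(x)=1/Z(x)$ and $j$ is not slowly varying, balanced sequences exist. For $c>0$,

$$\min(1,c)\,p_x\le p_{cx}\le\max(1,c)\,p_x.\tag{4.6}$$

Hence $Z(cx)/Z(x)$ is bounded away from zero and infinity, uniformly for $c$ in compact subsets of $(0,\infty)$. In particular $(cx_k)$ is balanced whenever $(x_k)$ is.

*Step 1: the shape.* Along a balanced sequence, (3.1) gives $\|\psi(\cdot/a_x)-p_x\|^2=o(P(x))$. Therefore

$$va_x\sim P(x),\qquad q_x\to\psi\ \text{ in }L^2.\tag{4.7}$$

It follows that $0\le\psi\le1$ a.e. Since $\int q_x=xj(x)/a_x\sim vZ(x)$, Fatou's lemma gives $\int\psi<\infty$.

Let $T_c(y)=cy/(1-y+cy)$ on $[0,1]$. These maps are Lipschitz, fix $0$, increase with $c$, and satisfy $T_cT_{c'}=T_{cc'}$ and $p_{cx}=T_c(p_x)$. Along a balanced sequence, therefore,

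$$\frac{a_{cx}}{a_x}\sim\frac{P(cx)}{P(x)}\to\ell(c):=\frac{\|T_c(\psi)\|^2}{\|\psi\|^2}.$$

Passing to the limit in $q_{cx}(t)=T_c(q_x(ta_{cx}/a_x))$, we obtain

$$\psi(t)=T_c(\psi(\ell(c)t))\quad\text{a.e., for each }c>0.\tag{4.8}$$

This implies $\ell(cc')=\ell(c)\ell(c')$. As $\ell$ is nondecreasing, $\ell(c)=c^\gamma$ for some $\gamma\ge0$, which depends only on $\psi$.

If $\gamma=0$, then (4.8) makes $\psi$ an indicator function. If $\gamma>0$, put $\rho=1/\gamma$. Then (4.8) says that the $[0,\infty]$-valued function $t^\rho\psi/(1-\psi)$ is a.e. invariant under each dilation, and so is a.e. constant. Since $0<\int\psi<\infty$, the constant is finite and positive, and $\rho>1$. After rescaling, $\psi(t)=(1+t^\rho)^{-1}$.

In both cases $\theta:=1-\gamma$ lies in $(0,1]$, and $\int\psi=v/\theta$.

*Step 2: every sequence is balanced.* Suppose $x_k\to\infty$ and $Z(x_k)\to z<\infty$. For $c>1$,

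$$\frac{xj(cx)}{P(x)}=Z(x)-\int_1^c\frac{P(yx)}{P(x)}\,\frac{dy}{y^2}.$$

Step 1 and dominated convergence, justified by (4.6), give

$$Z(cx_k)\to\frac1\theta+c^\theta\Big(z-\frac1\theta\Big).\tag{4.9}$$

This is nonnegative for every $c>1$, so $z\ge1/\theta$.

Suppose $\limsup_{x\to\infty}Z(x)=\infty$. Then the sequence $Z(2^i)$ is unbounded and has a finite lower limit. For some $K>1/\theta$ there are thus infinitely many $i$ with

$$Z(2^i)>K\ge Z(2^{i+1}).$$

These points $2^i$ form a balanced sequence, and along a subsequence $Z(2^i)\to z\ge K$. By (4.9), $Z(2^{i+1})$ then has a limit greater than $K$, a contradiction.

So $\limsup Z<\infty$. Taking $z=\limsup Z$ in (4.9) forces $z=1/\theta$. Hence $Z(x)\to1/\theta$, and (4.7) holds as $x\to\infty$ without restriction.

*Step 3: the density.* We now have $\int q_x\to v/\theta=\int\psi$, so $q_x\to\psi$ in $L^1$ by Scheffé's lemma. Also, by (3.1), $\int|q_x-\psi|^2(1+w_x)\to0$.

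On the set $\{\psi\le1-\delta\}$, either $1+w_x\le2/\delta$ or $|q_x-\psi|\ge\delta/2$. On that set, therefore,

$$\Big|w_x-\frac\psi{1-\psi}\Big|=\frac{|q_x-\psi|(1+w_x)}{1-\psi}\le\frac2{\delta^2}\big[\,|q_x-\psi|+|q_x-\psi|^2(1+w_x)\big].$$

It follows that

$$w_x\to\frac{\psi}{1-\psi}\quad\text{in }L^1(\{\psi\le1-\delta\}),\ \text{for each }\delta>0.\tag{4.10}$$

Let $\gamma>0$. For large $a$, choose $x$ with $P(x)=va$. Then $a_x\sim a$, so (4.10) and the continuity of dilations in $L^1$ give $x\phi_0(at)\to t^{-\rho}$ in $L^1(1,\infty)$. Dividing by the integral over $(1,\infty)$ yields (1.3).

Let $\gamma=0$. Given $c>1$, choose $x'>x$ with $P(x')=cP(x)$. Then $p_{x'}\ge p_x$ and $a_{x'}\sim ca_x$, so (4.7) gives $\psi(t/c)\ge\psi(t)$ a.e. Thus the indicator $\psi$ is essentially nonincreasing, and after rescaling $\psi=1_{(0,1)}$ and $v=1$.

For large $a$, choose $x$ with $P(x)=(1-\delta)a$. Eventually $a_x\le a$, so by (4.10),

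$$\frac{xG(a)}a\le\frac{xG(a_x)}{a_x}=\int_1^\infty w_x\to0 .$$

By (4.7), $x\phi_0(at)\to\infty$ in measure on $(0,1-\delta)$. The same is then true of $\sigma_a$. As $\delta$ is arbitrary, (iii) holds. □

PROOF OF PROPOSITION 1.1. The assumptions give $|1-\psi(t)|\le Ct^\varepsilon$ and $\psi(t)\to0$ at infinity. The function $A(x)=xj(x)$ varies regularly with exponent one. Since $G$ is monotone, each of the relations $G(nJ_n)\sim\pi J_n$ and

$$G(A(x))\sim j(x)\tag{4.11}$$

forces $G$ to vary slowly. By Lemma 3.1 they are therefore equivalent.

For each $L>0$ we have $j(Lx)\le A(x)/(Lx)+G(A(x))$. Hence $\liminf G(A(x))/j(x)\ge1$. Also $P(x)/(2x)\le j(x)-j(2x)=o(j(x))$, so $P(x)=o(A(x))$.

If $r(x,a_x)\sim j(x)$, then (3.1) shows that $va_x=\|\psi(\cdot/a_x)\|^2=o(A(x))$. Thus $\beta(a_x)\ge(1-o(1))G(A(x))$, and (4.11) follows.

Conversely, assume (4.11). By Karamata's theorem,

$$\int_0^yt^{2\varepsilon}\phi_0(t)\,dt=2\varepsilon\int_0^yt^{2\varepsilon-1}[G(t)-G(y)]\,dt=o(y^{2\varepsilon}G(y)).$$

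Splitting $\beta(a)$ at $La$, and letting $a\to\infty$ and then $L\to\infty$, gives $\beta(a)\le(1+o(1))G(a)$. So $r(x,\delta A(x))\le(1+v\delta+o(1))j(x)$ for every $\delta>0$. □

PROOF OF COROLLARY 1.1. Take $f$ right-continuous on $(0,\infty)$ and write $f(y)=\mu((y,\infty))$. For $\mathrm{Re}\,z\ge0$ put

$$F(z)=z\int e^{-zy}f(y)\,dy=\int(1-e^{-zy})\,\mu(dy).$$

Then $|F(it)|^2=t^2\phi_0(t)$, and $\mathrm{Re}\,F>0$ in the open half-plane.

*Necessity.* The analytic function $\log[F(az)/F(a)]$ vanishes at $z=1$, and its imaginary part is bounded by $\pi/2$. Transferred to the unit disc, it belongs to the Hardy space $H^2$, and its real and imaginary parts have equal norms. So $h_a(t)=\log|F(iat)/F(a)|$ has norm at most $\pi/2$ in $L^2(\omega)$, where $\omega$ is the standard Cauchy law. Poisson's formula gives

$$\log\frac{F(ca)}{F(a)}=\frac1\pi\int_{-\infty}^\infty\frac{c\,h_a(t)}{c^2+t^2}\,dt.\tag{4.12}$$

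In particular $\phi\ne0$ a.e., which excludes case (i) of Theorem 1.2. In case (iii) we would have $G(a/2)/G(a)\to\infty$, so $\int t^2\phi_0<\infty$ and $f$ would have a continuous version on $\mathbb R$. That is false at $0$. Hence (1.3) holds.

Put $\eta=1-\rho/2$. By Lemma 3.3, there are constants $k_a$ such that $h_a(t)-\eta\log|t|-k_a\to0$ in $\omega$-measure. The $L^2$ bound shows that $k_a$ is bounded, and then that the convergence holds in $L^1(\omega)$. Formula (4.12) with $c=1$ gives $k_a\to0$. For general $c$ it then gives $F(ca)/F(a)\to c^\eta$. Here $\eta\ge0$, since $F$ increases on $(0,\infty)$.

By Karamata's Tauberian theorem and the monotone density theorem (Bingham *et al.* (1987), Section 1.7), a monotone $f$ whose Laplace transform varies regularly at infinity with exponent $\eta-1<0$ varies regularly at zero with exponent $-\eta$. This settles the unbounded case.

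If $f$ is bounded, then $F(a)\to f(0+)$ and $\eta=0$. Bounded convergence gives $\int_0^1|F(iat)|^2dt\to f(0+)^2$. But $F(it)$ is the transform of the finite measure $f(0+)\delta_0-\mu$. By Wiener's theorem, its mean square equals the sum of the squares of the atoms. So $\mu$ has no atoms, and $f$ is continuous on $(0,\infty)$.

*Sufficiency.* In either case $f$ varies regularly at zero with exponent $-\eta$. For large $t$,

$$|F(it)|\le\int\min(2,ty)\,\mu(dy)=t\int_0^{2/t}f\le Cf(1/t).$$

By Potter's bound, the functions $t^{-2}|F(iat)|^2/f(1/a)^2$ have an integrable majorant on $(1,\infty)$. To prove (1.3) with $\rho=2-2\eta$, it is therefore enough to show that

$$|F(iat)|/f(1/a)\to\Gamma(1-\eta)\,t^\eta\quad\text{locally in measure}.\tag{4.13}$$

If $\eta>0$, then as $s\to\infty$,

$$\frac{F(is)}{f(1/s)}=i\int e^{-iy}\frac{f(y/s)}{f(1/s)}\,dy\to i\int e^{-iy}y^{-\eta}dy .$$

Indeed, Potter's bound gives dominated convergence on $(0,Y)$. By the second mean value theorem, the rest of the integral is at most $4f(Y/s)/f(1/s)\to4Y^{-\eta}$. The limit has modulus $\Gamma(1-\eta)$, so (4.13) holds.

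If $\eta=0$, let $\mu_a$ be the restriction of $\mu$ to $(1/a,\infty)$, and put $\hat\mu_a(s)=\int e^{-isy}\mu_a(dy)$. By Karamata's theorem,

$$|F(iat)-f(1/a)+\hat\mu_a(at)|\le t\Big[a\int_0^{1/a}f-f(1/a)\Big]=o(f(1/a)).$$

Furthermore,

$$\begin{aligned}\int_{-\infty}^\infty|\hat\mu_a(at)|^2e^{-t^2/2}dt&=\sqrt{2\pi}\iint e^{-a^2(y-z)^2/2}\mu_a(dy)\,\mu_a(dz)\\&\le Cf(1/a)\sup_{y\ge1/a}[f(y)-f(y+1/a)].\end{aligned}$$

The supremum is $o(f(1/a))$. For bounded continuous $f$ this follows from uniform continuity. For unbounded $f$, bound the difference by $f(y)-f(2y)$. Given $\delta>0$, slow variation makes this at most $\delta f(1/a)$ when $y$ is below some $y_\delta$; for larger $y$ it is at most $f(y_\delta)=o(f(1/a))$. This proves (4.13). □
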